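# ON THE PARTIAL LEGENDRE–FENCHEL TRANSFORM FOR OSCILLATING SPLITTINGS: LIMITS OF SADDLE OPERATORS, SUBDIFFERENTIALS AND LAGRANGIAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial Legendre–Fenchel transform depends on a convex function and on the choice of the variables to be dualized. We let this choice vary. The functions $L^n$ are closed convex–concave for orthogonal splittings $X_n\oplus Y_n$ of a separable Hilbert space, and the projections onto $X_n$ converge weakly to an operator $P$. For each such sequence of splittings we determine the maximal monotone graph limits of the saddle operators, the continuous maps which are graph limits of the $\partial L^n$, and the finite limits of the $L^n$ under continuous convergence.

The first class is described by a condition lying between monotonicity and cyclic monotonicity. Each of its members has an effective Lagrangian, convex on the spectral subspace $P>\frac12$ and concave on the spectral subspace $P<\frac12$. The class determines the pair $\{P,I-P\}$ unless $(2P-I)^2$ is scalar.

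## 1. INTRODUCTION

In [2], [3], following [4], Attouch, Azé and Wets studied the continuity of the transform

$$L(x,y^*)=\inf_{y\in Y}\{F(x,y)-\langle y^*\mid y\rangle\}. \tag{1.1}$$

Their conclusions are collected in the diagram which closes [2]. Up to the normalization of additive constants, the following are equivalent: Mosco convergence of the convex functions $F^n$, Mosco epi/hypo-convergence of the Lagrangians $L^n$, graph convergence of the $\partial L^n$, and graph convergence of the associated maximal monotone operators $A^n$.

In these results the decomposition $X\times Y$ does not depend on $n$. We ask **what becomes of the diagram, and which limits can occur, when the decomposition varies as well.**

Let $H$ be a separable infinite-dimensional real Hilbert space. Let $H=X_n\oplus Y_n$ be orthogonal splittings, with projections $P_n$ and $Q_n$. After extraction of a subsequence,

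$$P_n\rightharpoonup P,\qquad Q_n\rightharpoonup Q=I-P,\qquad P_n-Q_n\rightharpoonup S=2P-I \tag{1.2}$$

in the weak operator topology. The model comes from homogenization. Take $H=L^2(\Omega)$, minimize over the values on a finely distributed set $\Omega_n$, and maximize over the values on its complement. Then $P$ is multiplication by the local volume fraction $\theta$ of $\Omega_n$.

The equivalences between the graph convergences survive exactly when $P$ is a projection (Proposition 2.1). In general each entry of the diagram has its own class of limits, and we compute these classes for every prescribed sequence satisfying (1.2).

Theorem 4.1 states that a maximal monotone operator $A$ is a graph limit of saddle operators if and only if

$$\sum_{i=1}^m\langle Pa_i-Qa_{i+1}\mid z_{i+1}-z_i\rangle\le 0 \tag{1.3}$$

for every cycle $(z_1,a_1),\dots,(z_{m+1},a_{m+1})=(z_1,a_1)$ in its graph. This is cyclic monotonicity when $P=I$, and monotonicity when $P=\frac12I$. We then prove two properties of the limit operators.

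- They obey a majority rule (Theorem 5.1). For instance, if $S$ is invertible, then $A=S^{-1}\partial L^{\rm eff}$, where $L^{\rm eff}$ is convex on the spectral subspace $P>\frac12$ and concave on the spectral subspace $P<\frac12$.
- If $S^2$ is not scalar, their class determines $S$ up to sign (Theorem 5.2). For $P=\theta I$, in contrast, the class consists of the convex subdifferentials for every $\theta\ne\frac12$, and of all maximal monotone operators at $\theta=\frac12$.

The subdifferentials behave in the opposite way (Theorem 6.1). For $P=\theta I$ with $\theta>\frac12$, their limits among continuous maps are the gradients of the convex functions whose Bregman distance satisfies

$$(1-\theta)D_f(u,v)\le\theta D_f(v,u)\quad\text{for all }u,v. \tag{1.4}$$

At $\theta=\frac12$ only quadratic functions remain. Finally, Theorem 6.4 describes the finite limits of the $L^n$ under continuous convergence. This class is the same for all $P$ with $\|S\|<1$.

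The closest earlier result is the theorem of Krauss [9], which represents any maximal monotone operator by a saddle function of twice as many variables. It corresponds to $P=\frac12I$, as explained after Theorem 4.1. Later convergence results for representations of monotone operators, such as [7], also work on a fixed product. We know of no treatment of weakly convergent splittings. The tools borrowed from elsewhere are credited where they are used.

## 2. SPLITTINGS OF A HILBERT SPACE AND JOINT CONTINUITY OF THE PARTIAL TRANSFORM

### 2.1. Duality scheme attached to a splitting

A *symmetry* is a self-adjoint operator $\Sigma$ with $\Sigma^2=I$. It encodes the splitting $X=\ker(\Sigma-I)$, $Y=\ker(\Sigma+I)$, and we write $z=z_X+z_Y$. Each space is identified with its dual, and each operator with its graph.

Let $\Gamma_0(H)$ be the set of proper l.s.c. convex functions. Let $\mathcal L(\Sigma)$ be the set of closed proper convex–concave functions on $X\times Y=H$, that is, those equivalent in Rockafellar's sense to the transform (1.1) of some $F\in\Gamma_0(H)$. This $F$ is the *convex parent*. Finite continuous convex–concave functions belong to $\mathcal L(\Sigma)$.

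We write $g\in\partial L(z)$ when $L(z)$ is finite and

$$L(z+h)\ge L(z)+\langle g\mid h\rangle\ \ (h\in X),\qquad L(z+h)\le L(z)+\langle g\mid h\rangle\ \ (h\in Y).$$

By [16] (see [2, (4.5)]),

$$g\in\partial L(z)\iff g_X+z_Y\in\partial F(z_X-g_Y). \tag{2.1}$$

The *saddle operator* $A_L=\Sigma\,\partial L$ is maximal monotone.

Minty's theorem states that $A\mapsto R_A=2(I+A)^{-1}-I$ is a bijection from the maximal monotone operators onto the nonexpansive maps of $H$. The points $(z,a)\in A$ are parametrized by $\xi=z+a\in H$, and $R_A\xi=z-a$. In these terms (2.1) reads

$$R_{A_L}=\Sigma R_{\partial F}, \tag{2.2}$$

so that $A_L$ is a partial inverse of $\partial F$ in the sense of Spingarn [17].

By Moreau [13, Corollaire 10.c], the maps $(I+\partial F)^{-1}$ with $F\in\Gamma_0(H)$ are exactly the nonexpansive gradients of convex functions. If $N$ is a nonexpansive gradient, then $\frac12(I+N)$ is such a map. Hence, for $A$ maximal monotone,

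$$A=A_L\text{ for some }L\in\mathcal L(\Sigma)\iff \Sigma R_A\text{ is a gradient}. \tag{2.3}$$

### 2.2. Sequences of splittings

*From now on (1.2) is assumed, and $\Sigma_n=P_n-Q_n$.* Every self-adjoint $P$ with $0\le P\le I$ arises in this way [8]. We shall often use the fact that $\langle\Sigma_nu_n\mid v_n\rangle\to\langle Su\mid v\rangle$ when $u_n\to u$ and $v_n\to v$ strongly.

The symbol $\xrightarrow{G}$ denotes Painlevé–Kuratowski convergence of graphs for the norm topology. For maximal monotone $A^n$ and $A$, it is equivalent to $A\subset\liminf A^n$, and also to pointwise strong convergence of $R_{A^n}$ to $R_A$. Mosco convergence $F^n\to F$ in $\Gamma_0(H)$ implies $\partial F^n\xrightarrow{G}\partial F$. For these facts see [1].

**Proposition 2.1.** *Let $L^n\in\mathcal L(\Sigma_n)$ have convex parents $F^n$.*

*(a) If $P$ is a projection and $L\in\mathcal L(S)$ has convex parent $F$, then*

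$$\partial F^n\xrightarrow{G}\partial F\iff\partial L^n\xrightarrow{G}\partial L\iff A_{L^n}\xrightarrow{G}A_L .$$

*(b) If $P$ is not a projection and $F^n\equiv0$, then $A_{L^n}$ has no maximal monotone graph limit.*

*(c) Suppose $\|S\|<1$. If $F^n$ Mosco-converges to $F\in\Gamma_0(H)$ and $A_{L^n}$ has a maximal monotone graph limit, then $F-\frac12\|\cdot\|^2$ is constant.*

*Proof.* We have $\|\Sigma_nz-Sz\|^2\to\|z\|^2-\|Sz\|^2$. Thus $\Sigma_nz$ converges strongly if and only if $\|Sz\|=\|z\|$. This holds for all $z$ if and only if $P$ is a projection.

In case (a), the three graphs are images of one another under unitary maps of $H\times H$, by (2.1). These maps and their inverses converge strongly, which gives the equivalences. In case (b), (2.2) gives $R_{A_{L^n}}=\Sigma_n$, which does not converge strongly. In case (c), (2.2) shows that $\Sigma_nR_{\partial F}\xi$ converges strongly for every $\xi$. Hence $R_{\partial F}=0$, that is, $\partial F=I$. ∎

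## 3. INTERPOLATION BY CONVEX–CONCAVE FUNCTIONS: FIXED AND OSCILLATING SPLITTINGS

When a quantity takes the values $u$ and $u'$ at two data points, we write

$$\Delta u=u'-u,\qquad \bar u=\tfrac12(u+u').$$

The next lemma is the interpolation criterion of Krivchenko, Gasnikov and Kovalev [10]. We need it for arbitrary families in a Hilbert space, so we give the proof.

**Lemma 3.1.** *Let $\Sigma$ be a symmetry and $\mathcal D$ a nonempty set of triples $(z,g,\ell)\in H\times H\times\mathbf R$. There exists $L\in\mathcal L(\Sigma)$ with $L(z)=\ell$ and $g\in\partial L(z)$ for all these triples if and only if any two of them satisfy*

$$\big|\Delta\ell-\langle\bar g\mid\Delta z\rangle\big|\le\tfrac12\langle\Sigma\Delta g\mid\Delta z\rangle. \tag{3.1}$$

*The condition remains necessary when $L$ is not assumed closed.*

*Proof.* Since $g_X+g'_Y=\bar g-\frac12\Sigma\Delta g$, condition (3.1) means that

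$$\ell'-\ell\ge\langle g_X+g'_Y\mid z'-z\rangle \tag{3.2}$$

for both orderings of the two triples. Necessity follows from

$$\ell+\langle g_X\mid z'-z\rangle\le L(z'_X+z_Y)\le\ell'+\langle g'_Y\mid z-z'\rangle .$$

Conversely, put $w=z_X-g_Y$, $w^*=g_X+z_Y$ and $m=\ell-\langle g_Y\mid z_Y\rangle$. Then

$$m'-m-\langle w^*\mid w'-w\rangle=\ell'-\ell-\langle g_X+g'_Y\mid z'-z\rangle\ge0 .$$

So $F=\sup_{\mathcal D}\{m+\langle w^*\mid\cdot-w\rangle\}$ belongs to $\Gamma_0(H)$, and $F(w)=m$ for each triple. Its transform (1.1) satisfies

$$L(x+z_Y)\ge\ell+\langle g\mid x-z_X\rangle,\qquad L(z_X+y^*)\le\ell+\langle g\mid y^*-z_Y\rangle$$

for $x\in X$ and $y^*\in Y$. The first inequality comes from the affine minorant of $F$, and the second from the choice $y=-g_Y$ in (1.1). Together they give $L(z)=\ell$ and $g\in\partial L(z)$. ∎

For oscillating splittings we prescribe subgradients having a fixed part $p$ and an oscillating part $\Sigma_na$.

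**Proposition 3.2.** *Let $(z_i,p_i,a_i,\ell_i)_{i\ge1}$ be a sequence in $H^3\times\mathbf R$, any two terms of which satisfy*

$$\big|\Delta\ell-\langle\bar p+S\bar a\mid\Delta z\rangle\big|\le\tfrac12\langle S\Delta p+\Delta a\mid\Delta z\rangle. \tag{3.3}$$

*Then there exist $L^n\in\mathcal L(\Sigma_n)$ and $\epsilon_n\to0$ such that, for each $i$,*

$$L^n(z_i)\to\ell_i,\qquad p_i+\Sigma_n(a_i+\epsilon_nz_i)\in\partial L^n(z_i)\ \text{ for all large }n.$$

*Proof.* Fix $k$, let $\epsilon=1/k$, and for $i\le k$ put

$$g_i^n=p_i+\Sigma_n(a_i+\epsilon z_i),\qquad \ell^n_i=\ell_i+\tfrac\epsilon2\langle\Sigma_nz_i\mid z_i\rangle .$$

For the triples $(z_i,g_i^n,\ell_i^n)$ and the symmetry $\Sigma_n$, condition (3.1) becomes

$$\big|\Delta\ell-\langle\bar p+\Sigma_n\bar a\mid\Delta z\rangle\big|\le\tfrac12\langle\Sigma_n\Delta p+\Delta a\mid\Delta z\rangle+\tfrac\epsilon2\|\Delta z\|^2 .$$

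If $\Delta z=0$, then $\Delta\ell=0$ by (3.3), and the inequality holds. If $\Delta z\ne0$, it holds strictly in the limit, hence for all large $n$.

There are finitely many pairs, so Lemma 3.1 applies for all $n\ge N_k$, and we may take $N_k$ strictly increasing. For $N_k\le n<N_{k+1}$ we choose the resulting interpolant and set $\epsilon_n=1/k$. ∎

## 4. GRAPH LIMITS OF SADDLE OPERATORS. EQUIVALENCE WITH $P$-CYCLIC MONOTONICITY

We call an operator *$P$-cyclically monotone* if it satisfies (1.3).

**Theorem 4.1.** *Assume (1.2). Let $A$ be maximal monotone and $R=R_A$. The following are equivalent:*

*(i) there exist $L^n\in\mathcal L(\Sigma_n)$ such that $A_{L^n}\xrightarrow{G}A$;*

*(ii) $A$ is $P$-cyclically monotone;*

*(iii) there exists $\ell:A\to\mathbf R$ such that any two points $(z,a)$, $(z',a')$ of $A$ satisfy*

$$\big|\Delta\ell-\langle S\bar a\mid\Delta z\rangle\big|\le\tfrac12\langle\Delta a\mid\Delta z\rangle; \tag{4.1}$$

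*(iv) $SR$ is the gradient of a function $\phi$, and any two points $\xi,\xi'$ of $H$ satisfy*

$$\big|\Delta\phi-\langle S\bar R\mid\Delta\xi\rangle\big|\le\tfrac14\big(\|\Delta\xi\|^2-\|\Delta R\|^2\big). \tag{4.2}$$

*Proof.*

$(i)\Rightarrow(ii)$. If $(z,a)$ and $(z',a')$ belong to $A_{L^n}$, then (3.2) with $g=\Sigma_na$ gives

$$L^n(z')-L^n(z)\ge\langle P_na-Q_na'\mid z'-z\rangle .$$

Summing along a cycle shows that $A_{L^n}$ is $P_n$-cyclically monotone. Every cycle of $A$ is a strong limit of cycles of $A_{L^n}$, and (1.3) follows.

$(ii)\Rightarrow(iii)$. We use Rockafellar's chain construction [15]. For $\alpha=(z,a)$ and $\alpha'=(z',a')$ in $A$, let

$$c(\alpha,\alpha')=\langle Pa-Qa'\mid z'-z\rangle=\langle S\bar a\mid\Delta z\rangle-\tfrac12\langle\Delta a\mid\Delta z\rangle .$$

Fix $\alpha_0\in A$. Let $\ell(\alpha)$ be the supremum of $c(\alpha_0,\alpha_1)+\dots+c(\alpha_m,\alpha)$ over all finite chains in $A$. By (ii),

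$$c(\alpha_0,\alpha)\le\ell(\alpha)\le-c(\alpha,\alpha_0),$$

so $\ell$ is finite. By construction $\ell(\alpha')\ge\ell(\alpha)+c(\alpha,\alpha')$. This inequality, written for both orderings, is (4.1).

$(iii)\Rightarrow(i)$. Apply Proposition 3.2 to a dense sequence $(z_i,a_i)$ of $A$, with $p_i=0$ and $\ell_i=\ell(z_i,a_i)$. Then $(z_i,a_i+\epsilon_nz_i)\in A_{L^n}$ for large $n$. The set $\liminf A_{L^n}$ is closed, so it contains $A$.

$(iii)\Leftrightarrow(iv)$. With $\xi=z+a$, relate $\phi$ and $\ell$ by

$$\phi(\xi)=\tfrac12\langle Sz\mid z\rangle-\tfrac12\langle Sa\mid a\rangle+\langle Sz\mid a\rangle-2\ell(z,a).$$

Since $R\xi=z-a$, expanding gives

$$\Delta\phi-\langle S\bar R\mid\Delta\xi\rangle=-2\big(\Delta\ell-\langle S\bar a\mid\Delta z\rangle\big),\qquad \|\Delta\xi\|^2-\|\Delta R\|^2=4\langle\Delta a\mid\Delta z\rangle .$$

Thus (4.1) and (4.2) are the same inequality. Moreover (4.2) and the continuity of $R$ force $\phi$ to be Fréchet differentiable, with gradient $SR$. ∎

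**Comments**

(1) Consider the isometry $z\mapsto(P^{1/2}z,Q^{1/2}z)$ of $H$ into $H\times H$. By Lemma 3.1, (iii) says that the image of $A$ under this isometry is contained in a saddle operator on $H\times H$. For $P=\frac12I$ this holds with $\ell=0$. Apart from the skew-symmetry of the saddle function, that case is the representation of Krauss [9].

(2) For $S=I$, (4.2) is Wells's inequality [18] for functions with a nonexpansive gradient, and it follows from the first half of (iv). Theorem 5.2 determines all $S$ for which it is redundant in this way.

(3) If $A$ is linear and $SR$ is self-adjoint, the left side of (4.2) vanishes. So a linear maximal monotone $A$ is a limit if and only if $S(I+A)^{-1}$ is self-adjoint.

For example, take the model of the introduction with $\Omega$ a bounded connected open set, and let $A$ be the Dirichlet Laplacian. It is a limit if and only if $\theta$ is constant. Indeed, multiplication by $2\theta-1$ must commute with the resolvent, and so must preserve the line spanned by the positive first eigenfunction.

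## 5. FURTHER PROPERTIES OF THE LIMIT OPERATORS: EFFECTIVE LAGRANGIAN, DEPENDENCE ON THE MIXTURE

For a self-adjoint contraction $S$, let $\mathcal C(S)$ be the class of maximal monotone operators satisfying (iv). Let $\mathcal G(S)\supset\mathcal C(S)$ be the class of those for which $SR_A$ is a gradient.

Denote by $H_+$ and $H_-$ the spectral subspaces of $S$ for $(0,1]$ and $[-1,0)$. Let $\hat\Sigma$ be the corresponding symmetry of $\hat H=H_+\oplus H_-$, and let $W=|S|^{1/2}$. The range of $W$ is dense in $\hat H$, and $W\hat\Sigma W=S$.

**Theorem 5.1.** *Let $A\in\mathcal G(S)$.*

*(a) The closure of $\{(Wz,Wa):(z,a)\in A\}$ is the saddle operator of a closed proper convex–concave function $\hat L$ on $H_+\times H_-$.*

*(b) Put $L^{\rm eff}=\hat L\circ W$. If $S$ is invertible, then $L^{\rm eff}\in\mathcal L(\hat\Sigma)$ and $A=S^{-1}\partial L^{\rm eff}$.*

*(c) Suppose $L^n\in\mathcal L(\Sigma_n)$ and $A_{L^n}\xrightarrow{G}A$. Then there are constants $c_n$ such that*

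$$L^n(z_n)-c_n\to L^{\rm eff}(z)$$

*whenever $(z_n,a_n)\in A_{L^n}$ converges strongly to $(z,a)$.*

*Proof.*

(a) Write $R=R_A$ and $SR=\nabla\phi$. The main step is the estimate

$$\|W(R\xi'-R\xi)\|\le\|W(\xi'-\xi)\|. \tag{5.1}$$

It is a nonlinear form, for an indefinite $S$, of the Krein–Lax theorem on symmetrizable operators [11].

Fix $\xi$ and $\xi'$. Choose increasing finite-dimensional subspaces $E_k$ which contain them and have dense union, with projections $\Pi_k$. Convolve the restrictions of $R$ and $\phi$ to $E_k$ with a smooth probability density on $E_k$ supported in the ball of radius $1/k$. Call the results $R^k:E_k\to H$ and $\phi^k$, and put

$$B_k=\Big(\int_0^1DR^k(\xi+t\Delta\xi)\,dt\Big)\Pi_k .$$

Then $\|B_k\|\le1$ and $\|B_k\Delta\xi-\Delta R\|\le2/k$. On $E_k$, the form $\langle SB_kh\mid h'\rangle$ is an average of Hessians of $\phi^k$, hence symmetric. A cluster point $B$ of $(B_k)$ in the weak operator topology therefore satisfies

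$$\|B\|\le1,\qquad B\Delta\xi=\Delta R,\qquad SB=B^*S .$$

Using $BB^*\le I$ twice, we obtain

$$(B^*|S|B)^2\le B^*S^2B=SBB^*S\le S^2 .$$

The square root is operator monotone, so $B^*|S|B\le|S|$. Evaluating this inequality at $\Delta\xi$ gives (5.1).

By (5.1), the formula $\hat R(W\xi)=WR\xi$ defines a map which extends to a nonexpansive map $\hat R$ of $\hat H$. We have

$$\langle\hat\Sigma\hat R(W\xi)\mid Wh\rangle=\langle\nabla\phi(\xi)\mid h\rangle .$$

So the circulation of $\hat\Sigma\hat R$ vanishes along every triangle with vertices in the range of $W$. By density it vanishes along every triangle of $\hat H$, and $\hat\Sigma\hat R$ is a gradient.

By (2.3), $\hat R=R_{A_{\hat L}}$ for some $\hat L\in\mathcal L(\hat\Sigma)$. The points of $A_{\hat L}$ with Minty parameter in the range of $W$ are dense in $A_{\hat L}$. They are exactly the points $(Wz,Wa)$ with $(z,a)\in A$.

(b) Here $W$ is an isomorphism preserving $H_+$ and $H_-$. Hence $L^{\rm eff}$ is closed, and

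$$\partial L^{\rm eff}(z)=W\partial\hat L(Wz)=W\hat\Sigma WAz=SAz .$$

(c) Consider two sequences as in the statement, with limits $(z,a)$ and $(z',a')$ in $A$. Apply (3.1) to $L^n$ along these sequences, and to $\hat L$ at $Wz$ and $Wz'$. In the limit, both left sides contain the same term $\langle S\bar a\mid\Delta z\rangle$. Therefore

$$\limsup_n|\Delta L^n-\Delta L^{\rm eff}|\le\tfrac12\langle\Delta a\mid\Delta z\rangle+\tfrac12\langle W\Delta a\mid W\Delta z\rangle\le\tfrac14\|\Delta\xi\|^2 ,$$

where $\Delta L^n=L^n(z'_n)-L^n(z_n)$ and $\xi=z+a$.

Divide $[\xi,\xi']$ into $N$ equal parts, and choose an approximating sequence for each intermediate point of $A$. Adding the $N$ inequalities replaces the bound by $\|\Delta\xi\|^2/(4N)$. Thus $\Delta L^n\to\Delta L^{\rm eff}$. It remains to fix the second sequence and to set $c_n=L^n(z'_n)-L^{\rm eff}(z')$. ∎

We now ask how much of $S$ can be read from the class of limits.

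**Theorem 5.2.** *Let $S$ and $S'$ be self-adjoint contractions.*

*(a) If $S^2$ is scalar, then $\mathcal C(S)=\mathcal G(S)$. This class consists of all maximal monotone operators if $S=0$, and of the saddle operators for the symmetry $S/\|S\|$ otherwise.*

*(b) If $S^2$ is not scalar, then $\mathcal C(S)\ne\mathcal G(S)$, and*

$$\mathcal C(S)\subset\mathcal C(S')\iff S'=tS\ \text{ for some }t\in[-1,1].$$

*In particular, $\mathcal C(S)=\mathcal C(S')$ holds only for $S'=\pm S$.*

*Proof.* Replacing $\phi$ by $t\phi$ in (4.2) gives

$$\mathcal C(S)\subset\mathcal C(tS)\quad\text{for }|t|\le1. \tag{5.2}$$

(a) For $S=0$, take $\phi=0$. Otherwise $S=c\Sigma$, with $\Sigma$ a symmetry and $0<c\le1$. By (2.3), $\mathcal G(S)$ is the class of saddle operators for $\Sigma$. By Lemma 3.1 these satisfy (4.1) with $\Sigma$ in place of $S$. So they belong to $\mathcal C(\Sigma)$, which is contained in $\mathcal C(S)$ by (5.2).

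(b) Let $R$ have Lipschitz constant less than $1$, and suppose $SR=\nabla\phi$. Define

$$\kappa(R)=\sup_{\xi\ne\xi'}\frac{4\,|\Delta\phi-\langle S\bar R\mid\Delta\xi\rangle|}{\|\Delta\xi\|^2-\|\Delta R\|^2}.$$

The maximal monotone operator attached to $R$ belongs to $\mathcal C(tS)$ exactly when $|t|\,\kappa(R)\le1$. We claim that

$$\kappa\text{ takes every positive value.} \tag{5.3}$$

Since $S^2$ is not scalar, there is a plane $E$ on which the compression $M$ of $S^2$ is not scalar. Choose a self-adjoint invertible operator $\Phi$ on $E$ which does not commute with $M$, and extend it by $0$ on $E^\perp$. Scale it so that the largest eigenvalue of $\Phi M\Phi$ is $1$. This eigenvalue is simple, since otherwise $M=\Phi^{-2}$ on $E$.

Let $(u,e)$ be an orthonormal basis of $E$ with $\Phi M\Phi u=u$, and put

$$h=S\Phi u,\qquad s=\langle Se\mid h\rangle=\langle e\mid\Phi^{-1}u\rangle .$$

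Then $\|h\|=1$ and $\Phi Sh=u$. Also $s\ne0$. Otherwise $\Phi$ and $\Phi M\Phi$ would both be diagonal in the basis $(u,e)$, and $M$ would commute with $\Phi$.

Let $\Phi_r=\Phi+r\langle e\mid\cdot\rangle e$. The number $\|\Phi_rS\|^2$ is the largest eigenvalue of $\Phi_rM\Phi_r$. In the basis $(u,e)$, the first diagonal entry of this matrix is $1$, because $\Phi_ru=\Phi u$. The off-diagonal entries are $O(r)$, and the second diagonal entry tends to a limit less than $1$ as $r\to0$. Hence there is $C>0$ such that $\|\Phi_rS\|\le1+Cr^2$ for small $r$.

For small $\epsilon>0$, define

$$N\xi=\Phi S\xi+\epsilon\,|\langle Se\mid\xi\rangle|\,e,\qquad \psi(\xi)=\tfrac12\langle\Phi S\xi\mid S\xi\rangle+\tfrac\epsilon2\langle Se\mid\xi\rangle\,|\langle Se\mid\xi\rangle| .$$

Then $SN=\nabla\psi$. For any two points, $\Delta N=\Phi_rS\Delta\xi$ for some $r$ with $|r|\le\epsilon$. So, with $\rho=1+2C\epsilon^2$, the map $R_\epsilon=N/\rho$ has Lipschitz constant less than $1$.

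At $\xi=-h$ and $\xi'=h$ we find

$$\Delta N=2u,\qquad\Delta\psi=\epsilon s|s|,\qquad\langle S\bar N\mid\Delta\xi\rangle=2\epsilon s|s| .$$

Consequently

$$\kappa(R_\epsilon)\ge\frac{\epsilon s^2}{\rho\,(1-\rho^{-2})}\longrightarrow+\infty\quad\text{as }\epsilon\to0 .$$

For fixed $\epsilon$, the function $\tau\mapsto\kappa(\tau R_\epsilon)$ on $[0,1]$ is a supremum of functions $\alpha\tau/(1-\beta\tau^2)$. Here $\alpha$ stays bounded because $\nabla\psi$ is Lipschitz, and $\beta\ge0$ stays below a constant less than $1$. The supremum is therefore continuous, and it vanishes at $\tau=0$. This proves (5.3).

An operator with $\kappa=2$ belongs to $\mathcal G(S)\setminus\mathcal C(S)$.

Suppose now that $\mathcal C(S)\subset\mathcal C(S')$. For $v,w$ in the unit ball, consider $R=\langle w\mid\cdot\rangle v$. By Comment (3) above, the corresponding operator belongs to $\mathcal C(S)$ if and only if $Sv$ and $w$ are linearly dependent. The same holds for $S'$.

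If $Sv\ne0$, the choice $w=Sv$ gives $S'v\in\mathbf R\,Sv$. If $Sv=0$, every $w$ is allowed, and so $S'v=0$. Thus $Sv\mapsto S'v$ is a well-defined linear map on the range of $S$, of which every nonzero vector is an eigenvector. It follows that $S'=tS$ for some $t$. An operator with $\kappa=1$ then shows that $|t|\le1$. The converse is (5.2).

Finally, suppose $\mathcal C(S)=\mathcal C(tS)$ with $|t|<1$. An operator with $\kappa>1$ and $|t|\kappa\le1$ gives a contradiction. ∎

**Corollary 5.3.** *Let $P=\theta I$. If $\theta\ne\frac12$, the maximal monotone graph limits of the saddle operators are exactly the subdifferentials of functions of $\Gamma_0(H)$. If $\theta=\frac12$, they are all the maximal monotone operators.*

*Proof.* Apply Theorems 4.1 and 5.2 (a) with $S=(2\theta-1)I$. The saddle operators for the symmetries $I$ and $-I$ are the convex subdifferentials. ∎

## 6. LIMITS OF THE SUBDIFFERENTIALS AND OF THE LAGRANGIAN FUNCTIONS

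For a differentiable function $f$, convex or not, write

$$D_f(u,v)=f(u)-f(v)-\langle\nabla f(v)\mid u-v\rangle .$$

**Theorem 6.1.** *Assume (1.2), and let $T:H\to H$ be continuous. The following are equivalent:*

*(i) there exist $L^n\in\mathcal L(\Sigma_n)$ such that $\partial L^n\xrightarrow{G}T$;*

*(ii) $T=\nabla f$, where*

$$|D_f(u,v)-D_f(v,u)|\le\langle S(Tu-Tv)\mid u-v\rangle\quad\text{for all }u,v\in H. \tag{6.1}$$

*Proof.* Inequality (6.1) can be written

$$\big|\Delta f-\langle\bar T\mid\Delta z\rangle\big|\le\tfrac12\langle S\Delta T\mid\Delta z\rangle. \tag{6.2}$$

$(i)\Rightarrow(ii)$. For each $z$, choose $(z_n,g_n)\in\partial L^n$ converging to $(z,Tz)$. Subtract constants so that $L^n$ vanishes along the sequence chosen for $z=0$. By (3.1), each sequence $L^n(z_n)$ is then bounded. Let $f(z)$ be its limit along a fixed free ultrafilter. Passing to the limit in (3.1) gives (6.2). Since $T$ is continuous, (6.2) implies $\nabla f=T$.

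$(ii)\Rightarrow(i)$. Apply Proposition 3.2 to a dense sequence $(z_i)$ of $H$, with $p_i=Tz_i$, $a_i=0$ and $\ell_i=f(z_i)$. This gives $T\subset\liminf\partial L^n$.

Now let $(w_k,g_k)\in\partial L^{n_k}$ converge to $(w,g)$. By (3.1) the values $L^{n_k}(w_k)$ are bounded, and we may assume that they converge to some $\ell$. Passing to the limit in (3.1), we get

$$\big|f(v)-\ell-\tfrac12\langle g+Tv\mid v-w\rangle\big|\le\tfrac12\langle S(Tv-g)\mid v-w\rangle$$

for $v=z_i$, and then for all $v$ by continuity. The choice $v=w$ gives $\ell=f(w)$. Taking $v=w+th$, dividing by $t$ and letting $t\downarrow0$, we obtain

$$|\langle Tw-g\mid h\rangle|\le\langle S(Tw-g)\mid h\rangle .$$

Adding the inequalities for $h$ and $-h$ shows that $g=Tw$. ∎

**Corollary 6.2.** *Let $P=\theta I$. If $\theta>\frac12$, the functions $f$ of Theorem 6.1 are exactly the convex $C^1$ functions satisfying (1.4). If $\theta=\frac12$, they are exactly the continuous polynomials of degree at most two.*

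*Proof.* The right side of (6.1) equals $(2\theta-1)\big(D_f(u,v)+D_f(v,u)\big)$. For $\theta>\frac12$, its nonnegativity means that $f$ is convex, and (6.1) rearranges into (1.4).

For $\theta=\frac12$, subtract an affine function so that $f(0)=0$ and $T0=0$. Then (6.2) gives first $2f(v)=\langle Tv\mid v\rangle$, and next $\langle Tu\mid v\rangle=\langle u\mid Tv\rangle$. So $T$ is linear. Conversely, $D_f$ is symmetric when $f$ is quadratic. ∎

**Comment.** Condition (1.4) is the lower bound $(1-\theta)/\theta$ on the *symmetry coefficient* of $f$. Bauschke, Bolte and Teboulle [5] introduced this coefficient to choose step sizes in Bregman methods; see also [14]. Here it measures the largest admissible ratio of maximizing to minimizing variables.

Take for instance $f(z)=\langle e\mid z\rangle^4$ with $e\neq0$, and put $s=\langle e\mid u+v\rangle$, $d=\langle e\mid u-v\rangle$. Then (6.1) reads

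$$2|s||d|^3\le(2\theta-1)\,d^2(3s^2+d^2).$$

So $\nabla f$ is a limit exactly when $2\theta-1\ge1/\sqrt3$.

We turn to the functions themselves, for which we need to transfer the splittings to a fixed product.

**Lemma 6.3.** *There are bounded operators $U_n=U_nP_n$ such that $\limsup\|U_n\|\le1$ and, for every $z$,*

$$U_nz\to P^{1/2}z,\qquad U_n^*P^{1/2}z-P_nz\to0\quad\text{strongly}.$$

*There are also operators $V_n$ with the same properties relative to $Q_n$ and $Q$.*

*Proof.* Let $\Pi_k$ be finite-rank orthogonal projections increasing to $I$, and let $C_k=\Pi_k(P^{1/2}+\frac1kI)^{-1}$. Then $C_kP\to P^{1/2}$ strongly. Since $C_k$ has finite rank, for fixed $k$ we have

$$\|C_kP_n\|^2=\|C_kP_nC_k^*\|\to\|C_kPC_k^*\|\le1,\qquad\|C_k(P_n-P)\Pi_k\|\to0 .$$

If $k(n)\to\infty$ slowly enough, $U_n=C_{k(n)}P_n$ therefore satisfies $\limsup\|U_n\|\le1$ and converges to $P^{1/2}$ on the range of each $\Pi_k$. By density it converges everywhere. Finally,

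$$\|U_n^*P^{1/2}z-P_nz\|^2\le\|U_n\|^2\|P^{1/2}z\|^2-2\langle P^{1/2}z\mid U_nz\rangle+\langle P_nz\mid z\rangle ,$$

and the upper limit of the right side is at most $0$. ∎

**Theorem 6.4.** *Assume (1.2), and let $f:H\to\mathbf R$. The following are equivalent:*

*(i) there exist $L^n\in\mathcal L(\Sigma_n)$ such that $L^n(z_n)\to f(z)$ whenever $z_n\to z$ strongly;*

*(ii) $f(z)=K(P^{1/2}z,Q^{1/2}z)$, where $K:H\times H\to\overline{\mathbf R}$ is convex–concave and bounded near each point $(P^{1/2}z,Q^{1/2}z)$.*

*If $\|S\|<1$, they are also equivalent to:*

*(iii) $f(z)=K(z,z)$, where $K$ is finite, continuous and convex–concave on $H\times H$.*

*Proof.* On the open set where a convex–concave function is locally bounded, it is locally Lipschitz and its subdifferential is nonempty and locally bounded. This follows from the corresponding facts for convex functions, applied in each variable.

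$(i)\Rightarrow(ii)$. Each $z$ has a neighbourhood on which the $L^n$ are uniformly bounded for large $n$. Otherwise we could construct a sequence $z_n\to z$ contradicting (i).

Let $K(x,y)$ be the limit in $\overline{\mathbf R}$ of $L^n(U_n^*x+V_n^*y)$ along a free ultrafilter. The operators $U_n^*$ and $V_n^*$ take their values in $X_n$ and $Y_n$, so $K$ is convex–concave. By Lemma 6.3,

$$U_n^*P^{1/2}z+V_n^*Q^{1/2}z\to z .$$

This gives the formula for $f$. Together with the bounds on $\|U_n\|$ and $\|V_n\|$, it also gives the local boundedness of $K$.

$(ii)\Rightarrow(i)$. Let $O$ be the open set where $K$ is locally bounded. Apply Lemma 3.1 on $H\times H$ to the values and subgradients of $K$ on $O$. This allows us to assume that $K$ is closed, without changing it on $O$.

By [2, Theorem 5.1], the Moreau–Yosida approximate $K_{\lambda,\lambda}$ is convex–concave and of class $C^1$. The saddle point in its definition is $w_\lambda=(I+\lambda A_K)^{-1}w$, so that

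$$|K_{\lambda,\lambda}(w)-K(w_\lambda)|\le\tfrac1{2\lambda}\|w-w_\lambda\|^2 .$$

Monotonicity gives $\|w-w_\lambda\|\le\lambda\|g\|$ for any $g\in\partial K(w)$. Hence $K_{1/n,1/n}(w_n)\to K(w)$ whenever $w_n\to w\in O$. The functions

$$L^n(z)=K_{1/n,1/n}(U_nz,V_nz)$$

belong to $\mathcal L(\Sigma_n)$ and satisfy (i).

$(ii)\Leftrightarrow(iii)$. If $\|S\|<1$, then $P$ and $Q$ are invertible. After a linear change in each variable, (ii) says that $f(z)=K(z,z)$ with $K$ bounded near each point of the diagonal. So (iii) implies (ii).

Conversely, choose $(\alpha(z),\beta(z))\in\partial K(z,z)$ for each $z$. Then

$$f(y)+\langle\alpha(y)\mid x-y\rangle\le K(x,y)\le f(x)+\langle\beta(x)\mid y-x\rangle .$$

Since $f$, $\alpha$ and $\beta$ are locally bounded, $K$ is locally bounded everywhere, hence continuous. ∎

**Comment.** The functions in (iii) are called *implicitly convex–concave* in nonconvex optimization ([6, Definition 4.4.4], [12]). They include all differences of continuous convex functions. So, when $\|S\|<1$, convergence of the values alone imposes no majority rule.

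The following table collects the possible limits.

| Limits of | General $P$ | $P=\theta I$, $\frac12<\theta<1$ | $P=\frac12I$ |
|---|---|---|---|
| $A_{L^n}$, among maximal monotone operators (Thm. 4.1) | $P$-cyclically monotone operators | convex subdifferentials | all |
| $\partial L^n$, among continuous maps (Thm. 6.1) | $\nabla f$ with (6.1) | $\nabla f$, $f$ convex with (1.4) | $\nabla f$, $f$ quadratic |
| $L^n$, among finite functions (Thm. 6.4) | $K(P^{1/2}z,Q^{1/2}z)$ | $K(z,z)$ | $K(z,z)$ |
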